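# Kernel Machines and Decision Trees: Converse Bounds under Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

The regularized risk of a kernel machine gives a lower bound on the complexity of every decision tree that fits the same labels. We prove two converses.

Suppose a polynomial of degree $d$ fits a Boolean function on the uniform cube with mean squared error $2^{-\Lambda}$, where $\Lambda\ge C\log(2d/\varepsilon)$. Then a greedy rule turns it into a tree of error $\varepsilon$ and depth $(\Lambda/\varepsilon)^{O(1+d/\Lambda)}$, whatever the number of variables. For $\Lambda\le d/C$ and $\varepsilon\le1/100$, the exponent is optimal up to a constant factor.

The second converse concerns the kernel that weights all conjunctions equally, extended to ordered features. If a Boolean function on a full grid has polynomial normalized norm, then under every product distribution it is approximated to inverse polynomial error by a tree of quasipolynomial size.

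## 1 Introduction

A decision tree of depth $d$ is a polynomial of degree $d$. Kowalczyk, Smola and Williamson [14] used this inclusion as a test: if no kernel machine attains small regularized risk, then no simple tree fits the labels. Their work leaves open what follows when the kernel machine succeeds.

On the uniform cube, the two extreme cases are classical.

- A Boolean function of degree $d$ has a tree of depth $d^{O(1)}$ [16, 15]. Kindler and Safra [12], in the form proved by Keller and Klein [10], show that this survives approximately when the squared error is below $C^{-d}$, for a sufficiently large constant $C$.
- If the squared error is only polynomially small in $d$, Bourgain's theorem [4] gives an approximating tree of exponential depth.

We know of no earlier bound between these cases. Our main result determines the worst-case depth needed for classification error $\varepsilon\le 1/100$, given squared error $2^{-\Lambda}$:

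$$\text{depth}=(\Lambda/\varepsilon)^{\Theta(d/\Lambda)}\qquad\text{for }C\log(2d/\varepsilon)\le\Lambda\le d/C. \tag{1}$$

Thus any fixed exponential rate $2^{-\gamma d}$ yields polynomial depth for fixed $\varepsilon$ and large $d$. The proof also gives a large deviation counterpart of the Kahn–Kalai–Linial theorem [9].

Our second result bounds the number of leaves. It assumes that the Boolean function itself has small norm on the whole domain. In return it allows ordered features, arbitrary product distributions and very small errors. The closest results give exact trees for Boolean functions that are short linear combinations of conjunctions, provided the conjunctions have no negations [13] or the function is monotone [7]. Without such a restriction, exact trees can be exponentially large [7].

Section 2 sets up polynomials and boxes, and Section 3 the kernels. Section 4 proves (1) and can be read without the material on boxes. Section 5 bounds the number of leaves. Section 6 discusses the hypotheses.

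## 2 Polynomial Representation of Boolean Functions

Boolean functions take values in $\{0,1\}$. Logarithms are binary, $0<\varepsilon\le1/2$, and $C,c$ denote positive absolute constants that may differ between statements.

**Polynomials** On $\{0,1\}^n$, expectations and norms refer to the uniform distribution, and $\|\cdot\|=\|\cdot\|_2$. Let $\mathrm{Pol}^d$ denote the polynomials of degree at most $d$. We write $\hat h(S)$ for the Fourier coefficients of $h$, and $h^{\le\ell}$, $h^{>\ell}$ for its low and high parts. Let $D_ih=h|_{x_i=1}-h|_{x_i=0}$ and

$$\mathrm{Inf}_i(h)=\|D_ih\|^2=4\sum_{S\ni i}\hat h(S)^2.$$

Hence $\sum_i\mathrm{Inf}_i(h)\le4d\|h\|^2$ for $h\in\mathrm{Pol}^d$. We use three known facts.

- **(F1)** [17] For $0\le t\le1$, $\sum_St^{|S|}\hat g(S)^2\le\|g\|_{1+t}^2$. If $g\in\mathrm{Pol}^d$, then $\mathbb Eg^4\le9^d\|g\|^4$, and either $g=0$ or $\Pr[g\ne0]\ge2^{-d}$.
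- **(F2)** A Boolean $P\in\mathrm{Pol}^\ell$ satisfies $\mathrm{Var}\,P\le\ell^3\max_i\mathrm{Inf}_i(P)$. This combines the depth bound $2\ell^3$ of [15] with the inequality $4\,\mathrm{Var}\,P\le\text{depth}\cdot\max_i\mathrm{Inf}_i(P)$ of [18].
- **(F3)** [13, Theorem 1.1] If the multilinear polynomial of a Boolean function in $0/1$ variables has $\sigma$ monomials, then some $O(\log^5(2\sigma))$ variables meet all its nonconstant monomials.

The next lemma is a form of the known theorem of [12, 10]. We include a short proof, in the spirit of Filmus [8], to fix the constants.

**Lemma 1 (Rounding)** *Let $h\in\mathrm{Pol}^\ell$ satisfy $\mathbb E\,\mathrm{dist}(h,\mathbb Z)^2\le\delta\le9^{-\ell}/80$. Then $\|h-P\|^2\le2\delta$ for some integer-valued $P\in\mathrm{Pol}^\ell$. If $\|f-h\|^2\le\delta$ for a Boolean $f$, then $P$ is Boolean.*

**Proof** We use induction on $n$. Constant $h$ is immediate. Otherwise let $h_0,h_1$ be the restrictions of $h$ to the two values of $x_n$. One of them, say $h_0$, satisfies the hypothesis. The difference $h_1-h_0$ satisfies it with $\ell-1$ and $4\delta$.

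Let $P_0$ and $Q$ be their roundings, and put $P=P_0+x_nQ$ and $u=h-P$. Then

$$\|u\|^2\le\tfrac12\left(2+(\sqrt2+\sqrt8)^2\right)\delta=10\delta.$$

Pointwise, $u^2\le\mathrm{dist}(u,\mathbb Z)^2+4u^4$. So (F1) gives $\|u\|^2\le\delta+4\cdot9^\ell\|u\|^4\le\delta+\|u\|^2/2$, as required.

For the last claim, $\Pr[P\ne f]\le\|P-f\|^2\le6\delta<4^{-\ell}$. Thus $P^2-P=0$ by (F1). ■

**Boxes and Corners** Ordered features take values in $[q]^n$, $q\ge2$, and trees test thresholds on single coordinates. A *box* $T$ is a product of nonempty intervals $T_i$. For $q=2$, boxes are conjunctions.

The *ends* of an interval $[a,b]$ are $a-\frac12$ and $b+\frac12$. Choosing one end in each coordinate gives the $2^n$ *vertices* of a box. Extend a function $g$ by zero outside the grid, and for half-integer vectors $w$ set

$$\partial g(w)=\sum_{e\in\{\pm1\}^n}e_1\cdots e_n\,g(w+e/2).$$

We call $w$ a *corner* of $g$ if $\partial g(w)\ne0$, as in vertex representations of orthogonal polyhedra [5]. The corners of $1_T$ are the vertices of $T$. The value there is $\pm1$, with one factor $-1$ for each upper end.

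Write $g_S=g1_S$. The following properties are immediate for indicators of boxes, and hold in general by linearity.

- **(C1)** $\partial g$ sums to zero along each axis-parallel line.
- **(C2)** For every grid point $x$ and *orthant* $o\in\{\pm1\}^n$, $g(x)=\prod_i(-o_i)\sum_{w:\,\mathrm{sign}(w-x)=o}\partial g(w)$.
- **(C3)** For boxes $S'\subseteq S$, $\partial g_{S'}(w)$ is the sum of $\partial g_S(v)$ over those $v$ that become $w$ when each coordinate is clamped between the ends of $S'$.

## 3 Reproducing Kernel Hilbert Space and Risk

**Kernels** For $\theta>0$, let $k_\theta(x,x')=(1+\theta)^{\#\{i:\,x_i=x_i'\}}$ on the cube. This is kernel (6) of [14]. On the grid, let $k(x,x')$ count the boxes that contain both points, so that $k=k_1$ when $q=2$. We normalize by the constant function, writing $N_\theta(h)$ and $N(h)$ for $\|h\|_{\mathcal H}^2/\|1\|_{\mathcal H}^2$ in the respective spaces.

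**Lemma 2** *With $\kappa=1+2/\theta$,*

$$N_\theta(h)=\sum_S\kappa^{|S|}\hat h(S)^2,\qquad N(h)=2^{-n}\sum_w\partial h(w)^2.$$

**Proof** The squared norm is $h^\top G^{-1}h$, where the Gram matrix $G$ is a tensor power. For $k_\theta$, one factor has eigenvalue $2+\theta$ on constants and $\theta$ on the parity. For $k$, one factor has entries $\min(a,b)(q+1-\max(a,b))$. Its inverse is $(q+1)^{-1}$ times the tridiagonal matrix with entries $-1,2,-1$. The quadratic form of that matrix is the sum of squared jumps, including the jumps at both ends. ■

**Risk** For Boolean $f$ on the cube, define

$$\mathcal R_\theta[f,\lambda]=\min_h\left\{N_\theta(h)+\lambda^{-1}\|f-h\|^2\right\}.$$

A conjunction of width $w$ has $N_\theta=((1+\kappa)/4)^w$, which is at most $1$ when $\theta\ge1$. Every box has $N=1$. The triangle inequality now gives normalized forms of the test in [14]. For $\theta\ge 1$,

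$$\mathcal R_\theta[f,\lambda]\le(\text{leaves})^2+\lambda^{-1}(\text{error rate})\quad\text{for every tree}, \tag{2}$$

$$N(f)\le(\text{leaves})^2\quad\text{for every tree computing }f. \tag{3}$$

We will prove converses to both. A first step is that the norm controls the number of boxes in a linear representation.

**Lemma 3** *A nonzero integer-valued $f$ on $[q]^n$ is a linear combination of at most $(1+qn)^{1+\log_{3/2}N(f)}$ boxes.*

**Proof** Let $\Phi(g)$ be the number of corners of $g$ divided by $2^n$. It is subadditive, and $\Phi(g)\ge1$ for $g\ne0$ by (C2). Integrality gives $\Phi(f)\le N(f)$.

We show by induction on $n$ that $(1+qn)^j$ boxes suffice when $\Phi(g)<(3/2)^j$. The cases $n=0$ and $j=0$ are trivial. Let $g_t$ be the jump of $g$ across the half-integer $t$ in the last coordinate. These $q+1$ functions of $n-1$ variables satisfy

$$\sum_tg_t=0,\qquad\sum_t\Phi(g_t)=2\Phi(g).$$

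By subadditivity each $\Phi(g_t)\le\Phi(g)$. All but the two largest are at most $\frac23\Phi(g)$. If $t^*$ indexes the largest, then

$$g=\sum_{t\ne t^*}g_t\cdot\left(1[x_n>t]-1[x_n>t^*]\right).$$

Each bracket is, up to sign, the indicator of an interval. With $u=1+q(n-1)$, we have used at most $u^j+(q-1)u^{j-1}\le(1+qn)^j$ boxes. ■

## 4 Complexity Bounds: Depth

**Greedy Extraction** Splitting on an influential variable is a familiar rule [1, 3]. We apply it to the fitted polynomial.

---

**Algorithm 1** Tree extraction

Given: a polynomial $h$, a threshold $\tau$ and a depth limit $\Delta$.
Initialize: one leaf, the whole cube.
**while** some leaf $Q$ of depth less than $\Delta$ has $\mathrm{Inf}_i(h|_Q)>\tau$ for some $i$ **do**
  split $Q$ on $x_i$.
**end while**
Label each leaf $Q$ with the element of $\{0,1\}$ nearest to $\mathbb E[h\mid Q]$.

---

We must show that $f$ is almost constant once all influences are small. A random restriction lowers the degree and preserves the error, which brings Lemma 1 into range. The restricted function then has an influential variable. Hypercontractivity prevents that variable from changing too much with the restriction. Restrictions and hypercontractivity are also combined in [4], and [11] takes a related route to the Kahn–Kalai–Linial theorem.

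**Lemma 4** *Let $1\le\ell\le d$ be integers and $p=\ell/(50d)$. Let $f$ be Boolean, let $h\in\mathrm{Pol}^d$ have all influences at most $\tau$, and put $\eta=\|f-h\|^2$. Then*

$$\mathrm{Var}\,f\le C\left(d\,3^{1/p}\tau^{1/2}+\ell^4\tau^{p/4}+d^3\beta\right),\qquad\beta=9^\ell\eta+2^{-\ell}. \tag{4}$$

**Proof** We may assume $\eta\le1$, so $\|h\|\le2$. Let $A_i=\{x:|D_ih(x)|\ge1/2\}$, and let $a_i$ be its measure. Markov's inequality gives $a_i\le4\tau$ and $\sum_ia_i\le64d$.

Let $\rho$ leave each variable free with probability $p$ and fix the others uniformly. Write $J$ for the free set. Since $\mathbb E\,\mathrm{Var}\,h_\rho=\sum_S(1-(1-p)^{|S|})\hat h(S)^2$, we have

$$\mathrm{Var}\,h\le2\,\mathbb E\,\mathrm{Var}\,h_\rho+\sum_{1\le|S|\le1/p}\hat h(S)^2. \tag{5}$$

Also $\mathrm{Var}\,f\le2\,\mathrm{Var}\,h+2\eta$, so it suffices to bound the two terms in (5).

*Rounding the restrictions.* Put $\delta_\rho=\|f_\rho-h_\rho\|^2+\|(h_\rho)^{>\ell}\|^2$. For $|S|\le d$,

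$$\Pr[|S\cap J|>\ell]\le\binom d\ell p^\ell\le18^{-\ell}.$$

Hence $\mathbb E\delta_\rho\le\eta+4\cdot18^{-\ell}$.

If $2\delta_\rho\le9^{-\ell}/80$, apply Lemma 1 to $(h_\rho)^{\le\ell}$ with $\delta=2\delta_\rho$. We obtain a Boolean $P_\rho\in\mathrm{Pol}^\ell$ with $\|h_\rho-P_\rho\|^2\le5\delta_\rho$. Otherwise set $P_\rho=0$, and note that $\|h_\rho\|^2\le2+2\delta_\rho\le322\cdot9^\ell\delta_\rho$. Thus $e_\rho=\|h_\rho-P_\rho\|^2$ satisfies $\mathbb Ee_\rho=O(\beta)$.

*The first term.* Let $a_i(\rho)$ be the measure of $A_i$ within the subcube $\rho$. Wherever $D_iP_\rho\ne0$, either the point lies in $A_i$ or $|D_i(h_\rho-P_\rho)|>1/2$. Therefore $\mathrm{Inf}_i(P_\rho)\le a_i(\rho)+16e_\rho$ for $i\in J$. By (F2),

$$\mathrm{Var}\,h_\rho\le2\,\mathrm{Var}\,P_\rho+2e_\rho\le2\ell^3\Big(\sum_{i\in J}a_i(\rho)^2\Big)^{1/2}+34\ell^3e_\rho.$$

The set $A_i$ does not depend on $x_i$. So (F1) yields

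$$\mathbb E\left[1_{i\in J}\,a_i(\rho)^2\right]=p\sum_S(1-p)^{|S|}\widehat{1_{A_i}}(S)^2\le p\,a_i^{2/(2-p)}\le p\,a_i(4\tau)^{p/2}.$$

The sum over $i$ is $O(\ell\tau^{p/2})$. Jensen's inequality gives $\mathbb E\,\mathrm{Var}\,h_\rho=O(\ell^4\tau^{p/4}+\ell^3\beta)$.

*The second term.* This is at most $\sum_i\|(D_ih)^{\le1/p}\|^2$. Write $D_ih=u_i+v_i$ with $u_i=1_{A_i}D_ih$. By (F1) with $t=1/3$ and Hölder's inequality,

$$\|u_i^{\le1/p}\|^2\le3^{1/p}\|u_i\|_{4/3}^2\le3^{1/p}\,\mathrm{Inf}_i(h)\,a_i^{1/2}.$$

These terms sum to $O(d\,3^{1/p}\tau^{1/2})$.

Finally, $|v_i|\le\mathrm{dist}(D_ih,\mathbb Z)$. So $|v_i|\le|D_i(h_\rho-P_\rho)|$ on $\rho$ whenever $i\in J$. Summing over $i\in J$ and averaging over $\rho$ gives $p\sum_i\|v_i\|^2\le4d\,\mathbb Ee_\rho$. Hence $\sum_i\|v_i\|^2=O(d^2\beta)$. ■

**Theorem 5** *Let $f$ be Boolean on the uniform cube, and let $h\in\mathrm{Pol}^d$, $d\ge1$. Suppose that $\|f-h\|^2\le2^{-\Lambda}$ with $\Lambda\ge C\log(2d/\varepsilon)$. For suitable $\tau$ and $\Delta$, Algorithm 1 returns a tree with error at most $\varepsilon$ and depth at most*

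$$(\Lambda/\varepsilon)^{C(1+d/\Lambda)}.$$

**Proof** Take $\ell=\lfloor\Lambda/5\rfloor$ and replace $d$ by $\max(d,\ell)$. With $p$ as in Lemma 4 and a large constant $A$, set

$$\tau=\left(\frac{\varepsilon}{A\ell^4}\right)^{4/p},\qquad\Delta=\left\lceil\frac{64d}{\tau\varepsilon}\right\rceil.$$

Since $1/p=O(1+d/\Lambda)$ and $d\le\ell\,2^{1/p}$, this $\Delta$ obeys the stated bound.

A split on $x_i$ lowers the expected total influence of the restricted polynomial by exactly its current $\mathrm{Inf}_i$. The expected depth is therefore at most $16d/\tau$. So leaves of depth $\Delta$ have total measure at most $\varepsilon/4$.

At any other leaf $Q$, all influences are at most $\tau$. Let $\eta_Q=\mathbb E[(f-h)^2\mid Q]$. A misclassified point has $|f-\mathbb E[h\mid Q]|\ge1/2$, so the conditional error is at most $4\,\mathrm{Var}(f|_Q)+4\eta_Q$.

Apply Lemma 4 at each such leaf. Its bound is affine in $\eta_Q$, whose average is at most $2^{-5\ell}$. The total error on these leaves is thus

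$$O\left(d\,3^{1/p}\tau^{1/2}+\ell^4\tau^{p/4}+d^32^{-\ell}\right).$$

The first two terms are $O(\varepsilon/A)$. The third is an arbitrarily small multiple of $\varepsilon$ when $C$ is large. ■

If $h$ is given as a kernel expansion whose terms depend only on Hamming distance to the support vectors, each influence is a sum of polynomially many binomial terms. One path of the tree can then be followed with polynomially many arithmetic operations.

**Optimality** The lower bound uses the familiar tribes formulae. Take $M$ conjunctions of width $w$ on disjoint variables, let $Z$ count the satisfied ones, and put $f=1[Z\ge1]$ and $v=M2^{-w}$. We claim:

$$\text{if }16\varepsilon\le v\le1/3,\text{ every tree of error at most }\varepsilon\text{ has depth greater than }M/2. \tag{6}$$

Indeed, a path of length at most $M/2$ leaves at least $M/2$ conjunctions untouched. At its leaf, $f=1$ with probability at least $1-e^{-v/2}\ge4\varepsilon$. Leaves labelled $0$ therefore have measure at most $1/4$. This is incompatible with $\Pr[f=1]\le1/3$.

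**Theorem 6** *Let $\varepsilon\le1/100$ and $C\log(1/\varepsilon)\le\Lambda\le d/C$. There are a Boolean $f$ and an $h\in\mathrm{Pol}^d$ with $\|f-h\|^2\le2^{-\Lambda}$ such that every tree of error at most $\varepsilon$ has depth at least $(\Lambda/\varepsilon)^{d/(1200\Lambda)}$.*

**Proof** Set

$$j=\left\lceil\frac{261\Lambda}{\log(\Lambda/\varepsilon)}\right\rceil,\qquad w=\lfloor d/j\rfloor,\qquad M=\lceil16\varepsilon2^w\rceil.$$

For large $C$, we have $2^w\ge(\Lambda/\varepsilon)^{d/(600\Lambda)}\ge\varepsilon^{-2}$. Hence $16\varepsilon\le v\le32\varepsilon\le1/3$, and (6) gives depth greater than $M/2\ge2^{w/2}$.

Take $h=\sum_{t=1}^{j-1}(-1)^{t-1}\binom Zt\in\mathrm{Pol}^d$. The Bonferroni inequalities give $|f-h|\le\binom Zj$. A set of size $t$ is the union of at most $3^t$ ordered pairs of sets, and $\mathbb E\binom Zt\le v^t/t!$. Therefore

$$\|f-h\|^2\le\sum_{t\ge j}\frac{(3v)^t}{t!}\le2\left(\frac{261\varepsilon}{j}\right)^j\le2(\Lambda/\varepsilon)^{-j/2}\le2^{-\Lambda}.\qquad■$$

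Theorems 5 and 6 prove (1).

**Bounds from the Risk** We can now reverse (2).

**Corollary 7** *Let $\theta>0$, $B\ge2+\theta$ and $\lambda\le(\varepsilon/B)^C$. If $\mathcal R_\theta[f,\lambda]\le B$, then $f$ has a tree of error at most $\varepsilon$ on the uniform cube and depth at most $(\varepsilon^{-1}\log B)^{C(1+\theta)}$.*

**Proof** The minimizer $h$ satisfies $\|f-h^{\le d}\|^2\le2\lambda B+2B\kappa^{-d}$. Take $\Lambda=A\log(B/\varepsilon)$ for a large constant $A$, and

$$d=\left\lceil\frac{\Lambda+\log4B}{\log\kappa}\right\rceil=O((1+\theta)\Lambda).$$

For $C$ large in terms of $A$, the squared error is at most $2^{-\Lambda}$, and Theorem 5 applies. ■

**Bounds on Fourier Tails** By [9], a balanced function with influences at most $\tau$ has average Fourier degree $\Omega(\log(1/\tau))$. Lemma 4 shows that the degree also has a Poisson-like upper tail.

**Corollary 8** *Let $f$ be Boolean, with $\mathrm{Var}\,f\ge1/8$ and all influences at most $\tau\le\tau_0$, where $\tau_0>0$ is an absolute constant. Let $\log(1/\tau)\le d\le\tau^{-c}$ and $j=2d/\log(1/\tau)$. Then*

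$$\sum_{|S|>d}\hat f(S)^2\ge d^{-C}j^{-Cj}.$$

**Proof** Apply Lemma 4 to $h=f^{\le d}$ with $\ell=\lceil A(\log d+j\log j)\rceil$. Choose $A$ large, then $c$ and $\tau_0$ small, so that $\ell\le d$. We have $3^{1/p}\le\tau^{-40/A}$ and $\tau^{p/4}=2^{-\ell/(100j)}$. So the terms of (4) that do not involve $\eta$ total less than $1/16$. It follows that $d^39^\ell\eta=\Omega(1)$. ■

The computation in Theorem 6 shows that the rate $j\log j$ cannot be improved.

## 5 Complexity Bounds: Leaves

The converse to (3) needs a different argument.

**Theorem 9** *Let $f:[q]^n\to\{0,1\}$, and let $\mu$ be any product distribution. Some tree has error at most $\varepsilon$ under $\mu$ and at most*

$$\exp\left(\log^C\frac{(N(f)+2)\,qn}{\varepsilon}\right)$$

*leaves.*

We may assume $f\ne0$. Fix a representation $f=\sum_Tc_T1_T$ with $s$ boxes, called *terms*, as in Lemma 3. Put $L=\lceil\log(16sqn/\varepsilon)\rceil$. It suffices to use $2^{L^{O(1)}}$ leaves. For a large constant $A$, set

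$$K=\lceil AL^{11}\rceil,\quad R=3L,\quad M=32K^2R,\quad b=RM^2,\quad\delta=1/(32b).$$

We use one tail bound repeatedly. If $Z$ counts the successes in $k$ independent trials, each of probability at least $1/2$, then $\mathbb E(3/2)^{k-3Z}\le1$. Hence

$$\Pr[k>2L+3Z]\le(4/9)^L. \tag{7}$$

**Relevant Corners** Let $\mathrm{off}(x,T)$ count the coordinates with $x_i\notin T_i$. Let $\mathrm{opp}(x,T,o)$ count those among them in which $T_i$ lies on the side of $x_i$ opposite to $o_i$. An orthant $o$ is *$D$-good* for $x$ if

$$\mathrm{off}(x,T)\le D+3\,\mathrm{opp}(x,T,o)\quad\text{for every term }T.$$

Three consequences follow.

- For $D\ge2L$, at least $63/64$ of the orthants are $D$-good, by (7).
- Changing at most $b$ signs of a $(D-3b)$-good orthant gives a $D$-good one.
- If, for a box $S$, a $D$-good orthant at $x$ contains a vertex of $T\cap S$, then $\mathrm{opp}(x,T,o)=0$ and so $\mathrm{off}(x,T)\le D$.

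A *state* consists of a box $S$ and a set $X\subseteq S$ of points still to be classified. A corner of $f_S$ is *inner* if it is not a vertex of $S$. Let $V(S,X,D)$ consist of the inner corners that lie in a $D$-good orthant at some $x\in X$. It has at most $s2^n$ elements.

**Lemma 10** *If $D\ge2L$ and $|V(S,X,D)|<2^n/4$, then $f$ is constant on $X$.*

**Proof** For each $x\in X$, more than half of the orthants contain no inner corner. Any two points of $X$ share such an orthant $o$. At both points, (C2) reduces to the contribution of the vertex of $S$ in direction $o$. ■

**One Round** Each round will halve $|V|$. Relative to a current box $S'$, define a box $\bar T\subseteq S'$ by taking $\bar T_i=T_i\cap S_i'$ if this is nonempty, and $\bar T_i=S_i'$ otherwise. Let $a(T)$ count the empty intersections, and call $T$ *active* if $a(T)\le D$.

The *support* of a box $B\subseteq S'$ is $\mathrm{supp}\,B=\{i:B_i\ne S_i'\}$. A coordinate $i$ is *thin* for $T$ if $\mu_i(\bar T_i\mid S_i')\le1/2$. Boxes $S'$ of measure zero become leaves and are ignored. The splitting rule below adapts the popular-literal rule for DNF [6].

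---

**Algorithm 2** One round

Given: a state $(S,X)$ and an integer $D\ge2L+3b$, with $V=V(S,X,D)$ of size at least $2^n/4$.
Give each $w\in V$ an *owner*, a term $T$ such that $w$ is a vertex of $T\cap S$.
Let $\nu(T)$ be the fraction of $V$ owned by $T$, and start with $S'=S$.
**while** an axis-parallel half-space splits $S'$ and contains $\bar T$ for active terms of total $\nu$-mass at least $\delta/(16D)$ **do**
  test this half-space and continue in both parts.
**end while**
At each final $S'$, form $X'$ from $X\cap S'$ by discarding every $x$ with $\mathrm{off}(x,T)\le D$ for some term $T$ that has more than $2L+3D$ thin coordinates.

---

Call $T$ *alive* at $(S',X')$ if $\mathrm{off}(x,T)\le D$ for some $x\in X'$.

**Lemma 11** *A round creates at most $(qn+1)^{16D(D+1)/\delta}$ states. In each of them:*

1. *The discarded points have conditional probability at most $s(4/9)^L$.*
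2. *For every $i$, the alive terms with $i\in\mathrm{supp}\,\bar T$ have $\nu$-mass at most $\delta$.*
3. *The pairs of alive terms with $\bar T\cap\bar T'=\emptyset$ have $\nu\otimes\nu$-mass at most $\delta$.*

**Proof** A path makes at most $qn$ tests. The quantity $\sum_T\nu(T)\max(0,D+1-a(T))$ never increases, and it drops by at least $\delta/(16D)$ whenever the path leaves the tested half-space. This bounds the number of states. Item 1 follows from (7), applied to the thin coordinates.

A proper subinterval of $S_i'$ misses its first or its last value. So at termination, the active terms supported on $i$ have mass at most $\delta/(8D)$. Alive terms are active, which gives item 2.

An alive term has at most $4D$ thin coordinates. Two disjoint boxes are separated in a coordinate that is thin for one of them and lies in the support of the other. Such pairs have mass at most $2\cdot4D\cdot\delta/(8D)=\delta$. ■

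**Lemma 12** *Suppose a linear combination $\Gamma$ of $s$ subcube indicators is nonzero on more than an $s2^{-a}$ fraction of a Boolean cube. Then every point is within Hamming distance $a+\log s$ of a point where $\Gamma\ne0$.*

**Proof** Take the given point to be $0$. Let $P_j$ be the set of coordinates that the $j$th subcube fixes to $1$. By a union bound, some $u$ with $\Gamma(u)\ne0$ contains no $P_j$ of size at least $a$.

Choose a minimal $y\le u$ with $\Gamma(y)\ne0$. On the cube $[0,y]$, $\Gamma$ is a nonzero multiple of $1_{\{y\}}$ and has $2^{|y|}$ corners. A subcube meeting $[0,y]$ has at most $2^{|P_j|}\le2^a$ of these as vertices. Thus $2^{|y|}\le s2^a$. ■

**Lemma 13 (Halving)** *Every state produced by a round satisfies $|V(S',X',D-3b)|\le|V|/2$.*

**Proof** Put $g=f_{S'}$, $V'=V(S',X',D-3b)$ and $V''=V(S',X',D)\supseteq V'$. Suppose $|V'|>|V|/2$. We will construct a sparse Boolean polynomial that violates (F3).

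By (C3), each $w\in V''$ is the clamp of a corner of $f_S$; choose one. It is inner, and it lies in the same orthant as $w$ at every point of $S'$. This defines an injection $V''\to V$ whose images have alive owners.

For the owner $T$ obtained from $w$, put $B(w)=\bar T$. Then $w$ is a vertex of $B(w)$, and at most $s$ distinct boxes occur. By Lemma 11,

$$\#\{w\in V'':i\in\mathrm{supp}\,B(w)\}\le2\delta|V'|,\qquad\Pr_{w,w'\in V'}[B(w)\cap B(w')=\emptyset]\le4\delta. \tag{8}$$

Fix a vertex $r$ of $S'$, with opposite vertex $\bar r$. A *witness* for a box $B$ and a coordinate set $E$ is an inner corner $v$ of $g$ such that:

- $v_i\ne\bar r_i$ for all $i$;
- outside $E$, $v$ agrees with the vertex of $B$ nearest to $r$.

*Step 1. For every coordinate set $H$ with $|H|\le b$, at least $3/4$ of the $w\in V'$ have a witness for $(B(w),E)$, for some $E$ with $|E|\le R$ and $E\cap H=\emptyset$.*

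Let $w^H$ be $w$ with its $H$-coordinates replaced by those of $r$. We remove three groups of points from $V'$.

First, remove those $w$ for which $\mathrm{supp}\,B(w)$ meets $H$. By (8), there are at most $|V'|/16$. The remaining points have $w_i\in\{r_i,\bar r_i\}$ for $i\in H$.

Second, remove those with $\partial g(w^H)=0$. For such a $w$, let $H_w=\{i\in H:w_i=\bar r_i\}$. By (C1), $\pm\partial g(w^H)$ is the sum of $\partial g(v)$ over all $v$ that agree with $w$ outside $H_w$ and have $v_i\ne r_i$ on $H_w$. This sum vanishes and includes $\partial g(w)\ne0$. So it includes another corner $v$, which has an interior coordinate in $H$.

This $v$ differs from $w$ in at most $b$ coordinates. Hence $v\in V''$, and $\mathrm{supp}\,B(v)$ meets $H$. We recover $w$ from $v$ by moving its interior $H$-coordinates to $\bar r$. By (8), the second group also has at most $|V'|/16$ points.

Third, for each remaining box $B$, consider its vertices $w$ that are not vertices of $S'$ and satisfy $\partial g(w^H)\ne0$. If there are fewer than $2^n/(64s)$, remove the remaining points assigned to $B$. This costs at most $2^n/64\le|V'|/8$ points.

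Now let $B$ survive. On its face $w_H=r_H$, at least a $1/(64s)$ fraction of the vertices are inner corners. By pigeonhole, we can fix one more coordinate $i_0$ at an end interior to $S'$ and retain a density of corners of at least $1/(64sn)$.

On this face, $\partial1_B\cdot\partial g$ is a linear combination of $s$ subcube indicators. Indeed, each coordinate factor of $\partial1_B\cdot\partial1_{T\cap S'}$ either equals $1$ at both ends of $B_i$ or vanishes at one of them. Lemma 12 with $a=2L$ gives an inner corner that differs from the vertex of $B$ nearest to $r$ in at most $R$ coordinates, none in $H$.

Let $E$ be this set of coordinates. Any coordinate equal to $\bar r_i$ lies in $E\setminus\{i_0\}$. By (C1), we can move it along its line to another corner. Doing so for each such coordinate gives a witness.

*Step 2. Spreading the sets $E$.*

Apply Step 1 $M$ times, starting from $H=\emptyset$ and taking $E=\emptyset$ when there is no witness. After each application, add to $H$ every coordinate used by at least a $1/M$ fraction of the points. At most $RM$ coordinates are added each time, so $|H|\le b$ throughout.

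Choose an application and a point $w\in V'$ uniformly. The resulting pair $(B,E)$ has a witness with probability at least $3/4$. Each coordinate lies in $E$ with probability at most $2/M$, since it is frequent in at most one application. Write $\pi_r(U)=\Pr[E\cap U\ne\emptyset]$. Note that the law of $B$ does not depend on $r$.

*Step 3. Sampling.*

Choose $r$ uniformly, and then $K$ independent pairs $(B_j,E_j)$. From now on, replace each term by its intersection with $S'$ and drop the empty ones. With positive probability, all of the following hold.

(a) The $B_j$ intersect pairwise, so $I=\bigcap_jB_j$ is a nonempty box. This fails with probability at most $2K^2\delta$.

(b) At least $K/2$ pairs have witnesses. This fails with probability at most $e^{-K/8}$.

(c) Each coordinate lies in fewer than $L$ of the sets $\mathrm{supp}\,B_j\cup E_j$. Since $2\delta+2/M\le1/(2K)$, this fails with probability at most $n2^{-L}$.

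(d) $\pi_r(\bigcup_j\mathrm{supp}\,B_j)\le1/(4K)$. The expectation is at most $2KR\delta$, so this fails with probability at most $8K^2R\delta$.

(e) For each term with $\pi_r(\mathrm{supp}\,T)\le1/(2K)$, its support meets fewer than $L$ of the $E_j$. This fails with probability at most $s2^{-L}$.

(f) Reflect coordinates so that $r$ is the lower vertex of $S'$. For every term, the sets $F=\{i:T_i\not\supseteq I_i\}$ and $F^+=\{i:\min T_i>\min I_i\}$ satisfy $|F|\le2L+3|F^+|$. Given boxes satisfying (a), each $i\in F$ enters $F^+$ independently with probability at least $1/2$. By (7), this fails with probability at most $s2^{-L}$.

*Step 4. The contradiction.*

Let $y$ be the least grid point above all the witnesses. It belongs to $S'$, and $y_i\le\min I_i$ outside $E^*=\bigcup_jE_j$.

Consider a term with a vertex below $y$. Then $F^+\subseteq E^*$, so $|F|\le4KR$ by (f). Since $\mathrm{supp}\,T\subseteq F\cup\bigcup_j\mathrm{supp}\,B_j$, property (d) gives

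$$\pi_r(\mathrm{supp}\,T)\le\frac1{4K}+\frac{8KR}M=\frac1{2K}.$$

By (e), $|\mathrm{supp}\,T\cap E^*|\le3L^2$. This set contains $F^+$, so (f) improves to $|F|\le2L+9L^2$.

A coordinate with $\max T_i<y_i$ lies in $F$ or in $\mathrm{supp}\,T\cap E^*$. Thus $T$ has at most $2^{14L^2}$ vertices below $y$. Consequently, $g$ has at most $2^{15L^2}$ corners below $y$.

Introduce a Boolean variable $z_{i,t}$ for each half-integer $r_i<t<y_i$, and define

$$\varphi(z)=\sum_{v<y}\partial g(v)\prod_i\ \prod_{r_i<t\le v_i}z_{i,t}.$$

Let $x_i\le y_i$ be the largest value in $S_i'$ such that $z_{i,t}=1$ for all $r_i<t<x_i$. Then $\varphi(z)=g(x)$ by (C2), so $\varphi$ is Boolean.

Distinct corners give distinct monomials. The $j$th witness gives a nonconstant monomial that uses only coordinates in $\mathrm{supp}\,B_j\cup E_j$. By (F3), $O(L^{10})$ coordinates meet all these sets. Properties (b) and (c) now give $K/2=O(L^{11})$, which is false for large $A$. ■

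**Proof of Theorem 9** Start with $S=X=[q]^n$ and $D=2L+3bL$. At each state, run Algorithm 2 and lower $D$ by $3b$, until Lemma 10 applies. Then label the leaf with the value of $f$ on $X$, or arbitrarily if $X$ is empty.

By Lemma 13, each path has at most $L$ rounds. By Lemma 11, the tree has $2^{L^{O(1)}}$ leaves. It errs only on discarded points, whose total probability is at most $Ls(4/9)^L\le\varepsilon$. ■

## 6 Discussion

**The Critical Kernel** The logarithmic dependence on $1/\varepsilon$ in Theorem 9 fails for every $\theta>1$. In that case $1<\kappa<3$. Take the tribes formula with $M=\lfloor(4/(1+\kappa))^w\rfloor$ conjunctions. The norm is multiplicative over disjoint variables, so $N_\theta(1-f)\le(1+1/M)^M$ and $N_\theta(f)\le8$.

Yet (6) forces depth $\varepsilon^{-\Omega_\theta(1)}$ at error $\varepsilon=v/16$. Truncating a tree with $s$ leaves at depth $\lceil\log(2s/\varepsilon)\rceil$ adds at most $\varepsilon/2$ to its error. So error $\varepsilon/2$ requires $\exp(\varepsilon^{-\Omega_\theta(1)})$ leaves. The equal weights used in the experiments of [14] correspond to the boundary value $\theta=1$.

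**The Hypotheses** Theorem 5 needs some accuracy assumption. Majority has squared error $O(d^{-1/2})$ at degree $d$ [17], while the depth needed to approximate it grows with $n$.

Theorem 9 does not extend to arbitrary distributions. The function that detects a sink in a tournament on $k$ vertices is a sum of $k$ conjunctions, so its norm satisfies $N\le k^2$. Its randomized tree size is $2^{\Omega(k)}$ [7], and the minimax theorem supplies a hard distribution.

**Boosted Decision Trees** An additive ensemble whose leaf values have total absolute weight $W\ge2$ has $N\le W^2$. If it fits Boolean labels on the uniform cube with mean squared error $(\varepsilon/W)^C$, Corollary 7 replaces it by a single tree of error $\varepsilon$ and depth $(\varepsilon^{-1}\log W)^{O(1)}$. If it equals the labels on the whole grid, Theorem 9 applies under every product distribution. Agreement in sign alone does not suffice, as majority shows.

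**Quantum Queries** The acceptance probability of a $T$-query quantum algorithm has degree at most $2T$ [2]. Suppose it computes a Boolean function with average error $2^{-\gamma T}$ on uniform inputs, where $0<\gamma\le1$ and $\gamma T\ge C\log(4T/\varepsilon)$. Theorem 5 gives a classical simulation with error $\varepsilon$ and $(T/\varepsilon)^{O(1/\gamma)}$ queries. This covers only the case of exponentially small error in the simulation problem of [1].

**Conclusion** On the uniform cube, a sufficiently accurate polynomial fit yields a decision tree, and (1) gives the optimal exchange between accuracy and depth up to a constant in the exponent. For the number of leaves, the exponent in Theorem 9 is large, and we have not determined its best value.
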